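# Graph Hard Thresholding with One Sample per Step: The Learning-Rate Window of Variance Reduction and a Cubic Sample Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of stochastic hard thresholding can be as cheap as one sample. However, when every step is thresholded, the known recovery guarantees for regression need mini-batches so large that each one determines the signal. We ask whether one sample per step is enough, and show that with variance reduction it is. After two small changes, GraphSVRG-IHT and GraphSCSG-IHT converge linearly from every start in an explicit window of learning rates $\eta$. This holds for all head and tail constants, with no enlargement of the model. The lower end of the window is exact, and the upper end is necessary for our bound up to a constant. In noiseless $s$-sparse Gaussian regression, convergence from every start has a sharp threshold at $2s\log p/\eta^2$ samples, which is $\Theta((s\log p)^3)$ at the usual learning rate. Without variance reduction, the single-sample method can miss the support forever on the same data.

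## I. Introduction

Graph-structured sparsity is used when the relevant variables form a few connected clusters, such as a pathway in a gene network. Given a family $\mathbb M$ of allowed supports, the task is

$$\min_x F(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad \operatorname{supp}(x)\subseteq S\text{ for some }S\in\mathbb M. \tag{1}$$

Iterative hard thresholding (IHT) alternates gradient steps with projections onto the model. On graphs, exact projection is replaced by approximate head and tail projections [2].

Let $\alpha$ be the restricted strong convexity constant of $F$, and let $\beta$ be the restricted smoothness constant of the individual $f_i$. Recovery guarantees for stochastic IHT are of two kinds. The first kind keeps the model fixed and needs $\beta/\alpha$ close to one. It includes StoIHT [4], GraphSto-IHT [3], and the variance-reduced GraphSVRG-IHT and GraphSCSG-IHT of Fox, Hernandez and Tong [1], whose learning-rate interval is empty unless $\beta/\alpha<16/15$. The second kind, which includes SVRG-HT [5, 6], keeps $s'\gtrsim(\beta/\alpha)^2s$ coordinates to recover $s$ of them.

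Neither kind covers a single regression sample. For a Gaussian row, $\beta/\alpha\gtrsim s'$, so even the linear dependence achieved deterministically in [7] would not help. Other work avoids the difficulty by thresholding less often [8, 9], or proves only stationarity [10].

Experiments suggest that more is true. In [1], variance reduction helps at learning rates from $0.1$ down to $0.001$, on problems whose residual tends to zero. With one connected component, the loss falls in a staircase. A similar advantage on noiseless single-sample problems appears in [5]. Convex theory does not predict this, because SGD reduces its own variance when all losses share a minimizer [11]. We therefore ask: *for which learning rates does single-sample hard thresholding work, and what does variance reduction contribute?*

The closest earlier analysis is that of Cartis and Thompson [12], building on [13]. For full gradients and exact thresholding, they rule out spurious fixed points by comparing the wrong entries of an iterate with $\eta$ times the gradient on the missing entries. We use the same comparison along a stochastic trajectory with approximate projections.

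**Our main contributions** are the following.

- We prove linear convergence in a window of learning rates, with no requirement that $\beta/\alpha$ be bounded (Theorem 2). To our knowledge, this is the first recovery guarantee for variance-reduced IHT that covers one regression sample per step.
- We show that neither end of the window can be removed (Theorem 3).
- For noiseless Gaussian regression, we separate the variance-reduced method from plain stochastic IHT (Corollary 4 and Proposition 5), and find its exact sample threshold (Theorem 6).

## II. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. Products of vectors are entrywise. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude.

Let $\mathbb M,\mathbb M_H,\mathbb M_T$ be families of subsets of $[p]$, and let $\mathbb A$ be their union. Put $\|v\|_*=\max_{A\in\mathbb A}\|v_A\|$. A vector is *admissible* if it is supported in a member of $\mathbb A$. The target $x^*$ is supported in some $S^*\in\mathbb M$.

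**Definition 1** (Graph model) [2]. For a graph on $[p]$, the $(s,g)$-model consists of the vertex sets with at most $s$ vertices and at most $g$ connected components. The case $g=s$ is ordinary sparsity.

**Assumption 1** (Head projection). $H=\mathrm{Head}(v)\in\mathbb M_H$ satisfies $\|v_H\|\ge c_H\max_{A\in\mathbb M}\|v_A\|$, where $0<c_H\le1$.

**Assumption 2** (Tail projection). $T=\mathrm{Tail}(z)\in\mathbb M_T$ satisfies $\|z_{T^c}\|\le c_T\min_{A\in\mathbb M}\|z_{A^c}\|$, where $c_T\ge1$.

We write $\Gamma=c_T/c_H$. For the graph model, [2] gives nearly linear time projections with constant $\Gamma$ and outputs in an $(O(s),g)$-model. Our main theorem allows any families and any valid answers from the projections.

**Assumption 3.** There are $\delta,\gamma,\varepsilon,\sigma_B\ge0$ and $\sigma\ge1$ such that, for all admissible $x,x'$,

$$\|\nabla F(x)-(x-x^*)\|_*\le\delta\|x-x^*\|+\gamma\|x_{(S^*)^c}\|+\varepsilon, \tag{2}$$

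$$\frac1n\sum_i\|(\nabla f_i-\nabla F)(x)-(\nabla f_i-\nabla F)(x')\|_*^2\le\sigma^2\|x-x'\|^2, \tag{3}$$

$$\mathbb E_I\|\nabla f_I(x)-\nabla F(x)\|_*^2\le\sigma_B^2\|x-x^*\|^2+\varepsilon^2. \tag{4}$$

Here $f_I$ is the average loss on a random batch of size $B$.

Condition (2) scales the curvature of $F$ to one. Suppose $F$ is $(1-\delta)$-strongly convex and $(1+\delta)$-smooth on every union of three members of $\mathbb A$. Then $F-\frac12\|\cdot\|^2$ has a $\delta$-Lipschitz gradient there, so (2) holds with $\gamma=0$ and $\varepsilon=\|\nabla F(x^*)\|_*$. The parameter $\gamma$ is needed only for the sharp constant in Theorem 6.

For single samples, $\sigma$ is large even when $\delta$ is small. If $B=n$, then $\sigma_B=0$. The $f_i$ need not be convex.

## III. Methods

We use the SVRG and SCSG gradient estimates [14, 15], with a fixed inner loop length $K$.

> **Algorithm 1.** Input: $\eta,K,B$, a set $S\in\mathbb A$, and $\tilde x^0$ supported in $S$.
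>
> For epochs $j=0,1,\dots$:
> 1. Draw a batch $I$ of size $B$. Set $\tilde\mu=\nabla f_I(\tilde x^j)$ and $x=\tilde x^j$.
> 2. Repeat $K$ times:
>    - Draw $i\in[n]$ uniformly and set $v=\nabla f_i(x)-\nabla f_i(\tilde x^j)+\tilde\mu$.
>    - Let $H$ be either $\mathrm{Head}(v)$ or $\mathrm{Head}(v_{S^c})$, and let $U=S\cup H$.
>    - Set $z=x-\eta v_U$ and $T=\mathrm{Tail}(z)$.
>    - If $\|z_T\|\ge\|z_S\|$, replace $S$ by $T$. Then set $x=z_S$.
> 3. Set $\tilde x^{j+1}=x$.

The inner step differs from that of [1] in two ways, neither of which costs a gradient or a projection.

1. The current support is always updated, as in [16, 17].
2. The proposal of the tail projection is rejected if it is worse than the current support.

Without the first change, small learning rates fail whenever $c_H<1$. Take $s=1$, $F=\frac12\|x-e_1\|^2$ and $x=te_2$ with $\eta<t\le(c_H^{-2}-1)^{1/2}$. Then $H=\{1\}$ is a valid head, and the exact tail returns $x$.

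For ordinary sparsity, no change is needed. With exact projections and $H=\mathrm{Head}(v_{S^c})$, the step is $x\leftarrow\mathcal H_s(x-\eta v)$. For $B=n$ this is SVRG-HT, with the last iterate as snapshot.

## IV. Theoretical Analysis

Two standard arguments fail here. A gradient step contracts the error only by about $1-\eta$, while the usual bound for a tail projection expands it by a constant factor. Nonconvex SVRG arguments such as [18] bound $\|x_k-\tilde x\|^2$ by about $k$ times the sum of squared steps. This needs $K\eta\sigma\lesssim1$, which excludes the usual choice $K\ge1/\eta$ when $\sigma$ is large. We remove the factor $k$ by tracking how long each coordinate has been in the support.

Consider one inner step, and let primes denote values after it. Put

$$r=v-(x-x^*),\qquad R=\|r\|_*,\qquad \rho=\mathbb E_i\,r.$$

We split each iterate as $x=\theta x^*+u$. Initially $\theta=\mathbf 1_S$ and $u=(\tilde x^0-x^*)_S$. Afterwards,

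$$\hat\theta=(1-\eta)\theta+\eta\mathbf 1_U,\qquad \hat u=(1-\eta)u-\eta r_U,\qquad \theta'=\hat\theta_{S'},\qquad u'=\hat u_{S'}.$$

Since $z=\hat\theta x^*+\hat u$, the splitting is preserved, and we carry it across epochs. Both $\theta$ and $u$ vanish off $S$, and each $\theta_l$ lies in $\{0\}\cup[\eta,1]$. Define

$$\phi(t)=(1-t^2)^2+2\eta^2\,\mathbf 1[t=0],\qquad \Phi=\sum_l (x_l^*)^2\phi(\theta_l).$$

Let $G\ge0$ be the total decrease of the terms with $l\in S'$. Let $L\ge0$ be the total increase of the terms in the dropped set $D=S\setminus S'$. No other term changes, so $\Phi'=\Phi-G+L$. Finally, put

$$J=\|\hat u_D\|^2,\qquad Z=\eta\|u\|+\eta R+\sqrt G+\sqrt J.$$

**Lemma 1.** *Let $\eta\le1/6$. Under Assumptions 1 and 2:*

*(a) Over any $k$ consecutive steps, $\|(\theta_k-\theta_0)x^*\|^2\le\sum_{t<k}(G_t+L_t)$.*

*(b) $L\le\frac23G+20(\eta^2R^2+J)$.*

*(c)* $(1-3\eta)\|u\|^2-\eta\|\rho\|_*^2\le\mathbb E_i[\|u'\|^2+J]\le(1-\eta)\|u\|^2+\eta\|\rho\|_*^2+2\eta^2\mathbb E_iR^2$.

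*(d)* $\eta\|x-x^*\|\le\Gamma(\|u\|+8Z)$.

Parts (a) and (b) charge movement away from the snapshot, and hence variance, to the decrease of $\Phi$. Part (d) says that a stalled iterate must have a large $u$, and part (c) makes $u$ decay.

**Theorem 2** (Main Theorem). For every $\tau\in(0,1)$ there are $c,C>0$, depending only on $\tau$ and $\Gamma$, with the following property. Suppose that Assumptions 1–3 hold with $\gamma\le\tau/2$ and $\sigma_B\le c\eta$, and that

$$\frac{c_T}{c_H}\,\delta\le(1-\tau)\eta,\qquad \omega:=\sigma^2\eta\max\{1,K\eta\}\le c. \tag{5}$$

Then, from every start, Algorithm 1 satisfies

$$\mathbb E\|\tilde x^j-x^*\|^2\le42\,(1-cK\eta^3)^j\,\|\tilde x^0-x^*\|^2+C\varepsilon^2/\eta^2. \tag{6}$$

For $K\asymp1/\eta$, the window is $\Gamma\delta<\eta\lesssim1/\sigma^2$. Its lower end depends on the average loss and the projections, and its upper end depends on the individual losses. The next theorem shows that both are needed.

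**Theorem 3.** There are instances with convex quadratic $f_i$, $B=n$ and $\gamma=\varepsilon=0$ as follows.

(a) For all $c_H,c_T$, all $\delta\in(0,1)$ and all $\eta\le\Gamma\delta$, Algorithm 1 with valid projections can remain forever at a point other than $x^*$.

(b) Let $\sigma\ge3$, $\eta\le1/2$, $K\ge1/\eta$ and $\omega\ge324$. Even with $\delta=0$ and exact projections, one epoch can multiply the expected squared error by at least $\omega/324$.

Thus the constant $c_T/c_H$ in (5) is exact. For $K\ge1/\eta$, no bound of the form (6) holds for unbounded $\omega$. In particular, a long inner loop can be harmful even when $\eta\sigma^2$ is tiny. The proofs are in the Appendix.

## V. Noiseless Gaussian Regression

In place of experiments, we analyze the standard synthetic model. Let $X\in\mathbb R^{n\times p}$ have independent rows $a_i\sim N(0,I)$. Let $y=Xx^*$, $f_i(x)=\frac12(\langle a_i,x\rangle-y_i)^2$ and $B=n$. Define the model complexity

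$$m=\max_{A\in\mathbb A}|A|+\log|\mathbb A|.$$

On graphs of bounded degree, the projections of [2] give $m=O(s+g\log p)$. "With high probability" means with probability over $X$ tending to one as $m\to\infty$.

### A. Graph models

**Corollary 4.** There are $c,C>0$ depending only on $\Gamma$ such that the following holds. If $m\eta\max\{1,K\eta\}\le c$ and $n\ge Cm/\eta^2$, then with high probability (6) holds with $\varepsilon=0$, for every $x^*$ in the model and every start.

In particular, one can take $\eta\asymp1/m$, $K\asymp m$ and $n\asymp m^3$. The next observation shows what happens without variance reduction.

**Proposition 5.** Let Head be a fixed map that is invariant under multiplication by nonzero scalars and returns at most $s_H$ vertices. Run GraphSto-IHT from zero:

$$v=\nabla f_i(x),\qquad z=x-\eta_tv_{\mathrm{Head}(v)},\qquad x\leftarrow z_{\mathrm{Tail}(z)}.$$

For any learning rates and any order of the rows, all iterates are supported in one set of at most $ns_H$ vertices that depends only on $X$. Almost surely, the same holds for StoIHT, $x\leftarrow\mathcal H_s(x-\eta_t\nabla f_i(x))$, with $s_H=2s$.

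For example, take a grid with $g=1$, $s\le p^{1/6}$ and $n\asymp m^3$. It contains $\lfloor p/s\rfloor$ disjoint paths on $s$ vertices. Algorithm 1 recovers a signal on any of them. For all but an $O(p^{-1/6})$ fraction of these paths, GraphSto-IHT never makes a single entry of the path nonzero.

Variance reduction therefore matters for finding the support. While the iterate waits near its snapshot, $v$ is almost the full gradient, so the head projection can locate missing vertices. This is consistent with the staircase in [1], although those experiments are too small for our asymptotics to apply.

### B. The exact sample threshold

**Theorem 6.** Let $g=s$, $p\to\infty$ and $\log s=o(\log p)$. Fix $\lambda>0$.

(a) If $\lambda>1$, there is $c_\lambda>0$ with the following property. Suppose $n\ge2\lambda s\log p/\eta^2$ and $\eta\max\{1,K\eta\}\,s\log p\le c_\lambda$. Then for each $s$-sparse $x^*$, with high probability SVRG-HT satisfies (6) with $\varepsilon=0$ from every start.

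(b) If $\lambda<1$, suppose $n\le2\lambda s\log p/\eta^2$ and $\eta\to0$. Let SVRG-HT keep $s'\ge s$ entries, where $\log s'=o(\log p)$ and $n/(s'\log p)\to\infty$. Let $x^*$ have $s$ nonzero entries of equal magnitude. Then with high probability there is a start, with support disjoint from $S^*$, from which the algorithm never moves.

SVRG is normally run at $\eta\asymp1/\beta$, which here is of order $1/(s\log p)$. At this rate the threshold is $\Theta((s\log p)^3)$. Keeping extra coordinates, within the range of part (b), does not lower it.

## VI. Conclusion

With variance reduction, graph hard thresholding works with one sample per step and no enlargement of the model. Convergence from every start then requires a cubic number of samples. Full-gradient IHT with $\eta\approx1$ needs far fewer, so our results give the cost of single-sample thresholding and do not provide a faster solver. We do not claim that the rate $\eta^3$ in (6) is optimal, and Theorem 6(b) says nothing about a particular start such as zero.

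## Appendix: Proofs

### Proof of Lemma 1

We use three properties of $\phi$:

$$\phi(t)-\phi(t')\ge(t'-t)^2\quad\text{for }0\le t\le t'\le1, \tag{7}$$

$$\phi(0)-\phi(\eta)=4\eta^2-\eta^4\ge3.9\eta^2, \tag{8}$$

$$\phi(0)-\phi(t)\le2(t+\eta(1-t))^2\quad\text{for }t\in\{0\}\cup[\eta,1]. \tag{9}$$

For (7), put $d=t'-t$ and $q=t+t'\in[d,2-d]$. Then

$$\phi(t)-\phi(t')\ge dq(2-t^2-t'^2)\ge dq(2-q)\ge d^2.$$

For (9) with $t\ge\eta$, it suffices that $2\eta^2\le t^4+4\eta t(1-t)$. The second term gives this when $t\le1/2$, and the first gives it when $t\ge1/2$. We also record that $(1-t)^2\le\phi(t)\le4(1-t)^2$.

**(a)** By (7), the left side is at most $\sum_l(x_l^*)^2|\phi(\theta_{k,l})-\phi(\theta_{0,l})|$. Apply the triangle inequality over the steps.

**(b)** Split $H\setminus S$ into the accepted set $N=(H\setminus S)\cap S'$ and the rejected set $Q=H\setminus(S\cup S')$. On both sets, $z=\eta(x^*-r)$. By (7) and (8),

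$$G\ge3.9\eta^2\|x_N^*\|^2+\eta^2\|((1-\theta)x^*)_{S\cap S'}\|^2. \tag{10}$$

The acceptance rule gives $\|z_{S'}\|\ge\|z_S\|$. Since $z$ is supported in $U$, this means $\|z_D\|\le\|z_N\|$. Hence

$$\|(\hat\theta x^*)_D\|\le\|z_D\|+\sqrt J\le\eta\|x_N^*\|+\eta R+\sqrt J. \tag{11}$$

By (9), (10) and the inequality $(a+b)^2\le\frac54a^2+5b^2$,

$$L\le2\|(\hat\theta x^*)_D\|^2\le\tfrac52\eta^2\|x_N^*\|^2+20(\eta^2R^2+J)\le\tfrac23G+20(\eta^2R^2+J).$$

**(c)** We have the identity

$$\|u'\|^2+J=\|\hat u_{S\cup N}\|^2=(1-\eta)^2\|u\|^2-2\eta(1-\eta)\langle u,r\rangle+\eta^2\|r_{S\cup N}\|^2.$$

The cross term does not involve the sets chosen in this step, so $\mathbb E_i\langle u,r\rangle=\langle u,\rho\rangle$. Both bounds now follow from $2|\langle u,\rho\rangle|\le\|u\|^2+\|\rho\|_*^2$ and $0\le\|r_{S\cup N}\|^2\le2R^2$.

**(d)** Let $Y=\|((1-\theta)x^*)_S\|$. Since $\hat\theta\ge\eta$ on $D$, inequalities (10) and (11) give

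$$\eta\|x_N^*\|\le\sqrt G,\qquad \eta Y\le2\sqrt G+\eta R+\sqrt J.$$

Next, $\|z_{S'}\|\ge\|z_T\|$, and $z=\hat u$ off $S^*$. Assumption 2 therefore gives $\|z_Q\|\le c_T\|\hat u\|$, and so

$$\eta\|x_Q^*\|\le c_T(\|u\|+2\eta R)+\eta R.$$

For either choice of $H$, Assumption 1 gives $c_H\|v_{S^*\setminus S}\|\le\|v_U\|$. We also have

$$\|v_{S^*\setminus S}\|\ge\|x^*_{S^c}\|-R,\qquad \|v_S\|\le Y+\|u\|+R,\qquad \|v_{H\setminus S}\|\le\|x_N^*\|+\|x_Q^*\|+R.$$

Since $\|x-x^*\|\le\|x^*_{S^c}\|+Y+\|u\|$, it follows that

$$\begin{aligned}c_H\eta\|x-x^*\|&\le\eta\big(2Y+2\|u\|+\|x_N^*\|+\|x_Q^*\|+3R\big)\\&\le c_T\|u\|+2\eta\|u\|+5\sqrt G+2\sqrt J+(2c_T+6)\eta R\\&\le c_T(\|u\|+8Z).\qquad\square\end{aligned}$$

### Proof of Theorem 2

Constants depend only on $\tau$ and $\Gamma$. Since $\eta\le\omega\le c$, Lemma 1 applies.

Fix an epoch, and condition on its past and on its batch $I$. Index its steps by $k=0,\dots,K-1$, so that $x_0$ is the snapshot. Put $\bar\varepsilon=\varepsilon+\|\tilde\mu-\nabla F(x_0)\|_*$, and define

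$$\mathcal W=\eta\sum_k\mathbb E\|u_k\|^2,\qquad \mathcal G=\sum_k\mathbb EG_k,\qquad \mathcal J=\sum_k\mathbb EJ_k,\qquad \mathcal D=\mathcal W+\mathcal G+\mathcal J,$$

$$\mathcal P=\eta\sum_k\mathbb E\|\rho_k\|_*^2,\qquad \mathcal R=\eta^2\sum_k\mathbb ER_k^2,\qquad \mathcal E=K\eta\bar\varepsilon^2.$$

These are finite, because an epoch has finitely many possible trajectories. Note that $\sum_k\mathbb EZ_k^2\le4(\mathcal D+\mathcal R)$.

**Step 1: bias.** We have $\rho_k=\nabla F(x_k)-(x_k-x^*)+\tilde\mu-\nabla F(x_0)$, and $x_k=u_k$ off $S^*$. By (2), (5) and Lemma 1(d),

$$\|\rho_k\|_*\le(1-\tau/2)\|u_k\|+8Z_k+\bar\varepsilon.$$

By convexity, the square of the right side is at most $(1-\tau/2)\|u_k\|^2+(2/\tau)(8Z_k+\bar\varepsilon)^2$. Hence

$$\mathcal P\le(1-\tau/2)\mathcal W+C\eta(\mathcal D+\mathcal R)+C\mathcal E. \tag{12}$$

**Step 2: variance.** Summing the lower bound of Lemma 1(c) gives, for each $k$,

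$$\|u_0\|^2\le\mathbb E\|u_k\|^2+3\mathcal D+\mathcal P. \tag{13}$$

Write $x_k-x_0=(\theta_k-\theta_0)x^*+u_k-u_0$. Lemma 1(a), Lemma 1(b) and (13) yield

$$\mathbb E\|x_k-x_0\|^2\le6\,\mathbb E\|u_k\|^2+C(\mathcal D+\mathcal P+\mathcal R).$$

By (3), $\mathbb E_iR_k^2\le2\|\rho_k\|_*^2+2\sigma^2\|x_k-x_0\|^2$. Therefore

$$\mathcal R\le2\eta\mathcal P+12\eta\sigma^2\mathcal W+CK\eta^2\sigma^2(\mathcal D+\mathcal P+\mathcal R)\le C\omega(\mathcal D+\mathcal P+\mathcal R).$$

Insert (12). For small $\omega$, the terms in $\mathcal R$ can be moved to the left, which gives

$$\mathcal R\le C\omega(\mathcal D+\mathcal E),\qquad \mathcal P\le(1-\tau/2)\mathcal W+C\omega\mathcal D+C\mathcal E. \tag{14}$$

**Step 3: descent.** Let $V=\Phi+21\|u\|^2$. By Lemma 1(b), Lemma 1(c) and (14), for small $\omega$,

$$\mathbb EV_K-V_0\le-\tfrac13\mathcal G-\mathcal J-21(\mathcal W-\mathcal P)+62\mathcal R\le-\tfrac\tau6\mathcal D+C\mathcal E. \tag{15}$$

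**Step 4: rate.** We have $\Phi\le4\|(1-\theta)x^*\|^2\le4(\|x-x^*\|+\|u\|)^2$. Lemma 1(d) then gives $\eta^2V_k\le C(\|u_k\|^2+Z_k^2)$, and so

$$\eta^3\sum_k\mathbb EV_k\le C(\mathcal D+\mathcal E).$$

Moreover, $\Phi_0\le\mathbb E\Phi_k+\mathcal G$. With (13) and (14), this gives $V_0\le\mathbb EV_k+C(\mathcal D+\mathcal E)$ for each $k$. Summing over $k$ and using $K\eta^3\le1$, we get $K\eta^3V_0\le C(\mathcal D+\mathcal E)$. By (15), for some $c_1\in(0,1)$,

$$\mathbb EV_K\le(1-c_1K\eta^3)V_0+CK\eta\bar\varepsilon^2.$$

Now average over $I$. Since $\|x-x^*\|^2\le2V$, condition (4) gives $\mathbb E\bar\varepsilon^2\le4\varepsilon^2+4\sigma_B^2V_0$. As $\sigma_B\le c\eta$, for small $c$ we obtain

$$\mathbb EV_K\le(1-c_1K\eta^3/2)V_0+CK\eta\varepsilon^2.$$

At the start of the algorithm, $V\le21\|\tilde x^0-x^*\|^2$. Iterating over epochs proves (6). $\square$

### Proof of Theorem 3

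**(a)** Use the $(2,1)$-model on the path $1-2-3$, with $n=1$ and

$$x^*=\big(c_H,\sqrt{1-c_H^2},\,0\big),\qquad F(x)=\tfrac12\|x-x^*\|^2+\delta x_3\langle x^*,x-x^*\rangle.$$

The Hessian has eigenvalues $1$ and $1\pm\delta$, so (2) holds. At $x=\delta e_3$ with $S=\{3\}$, we have $v=-(1-\delta^2)x^*$. Thus $H=\{1\}$ is a valid head, and it gives $z=(\eta(1-\delta^2)c_H,\,0,\,\delta)$.

The best tail error is $\min\{z_1,\delta\}$. Since $z_1\le c_T\delta$, the answer $T=\{3\}$ is valid, and $x$ does not move.

**(b)** Take $s=1$ and $x^*=e_1$, and let $p-1$ be a large multiple of $K$. Call a fraction $1/K$ of the indices $l\ge2$ *heavy*. Set $\xi_l=\sigma\sqrt K/2$ for heavy $l$, and $\xi_l=2$ otherwise. The $2(p-1)$ losses are

$$f_{l,\pm}(x)=\tfrac12(x_1-1\pm\xi_lx_l)^2+\tfrac12\sum_{q\ge2}\Big(1-\frac{\xi_q^2}{p-1}\Big)x_q^2.$$

They are convex for large $p$, and their average is $\frac12\|x-e_1\|^2$.

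With $h=x-x'$, the vector in (3) equals $\pm\xi_lh_1e_l$ plus terms of root mean square norm $O(p^{-1/2})\|h\|$. The average of $\xi_l^2$ is at most $4+\sigma^2/4<\sigma^2$, so (3) holds for large $p$.

Start at $(1-t)e_1$, where $t=6/\sqrt\omega\le1/3$. Consider the event that the $K$ drawn values of $l$ are distinct, exactly one is heavy, and it is drawn at a step $k\ge K/2$. Its probability is at least $\frac1{3e}-o(1)\ge\frac19$.

On this event, at each step $x-\eta v$ has first entry $x_1+\eta(1-x_1)$, and its $l$-th entry has magnitude $\eta\xi_l|x_1-(1-t)|$. There are three phases.

- Before the heavy step, this magnitude is at most $1/3$. Coordinate 1 is kept, and $x_1=1-t(1-\eta)^k$ after $k$ steps.
- At the heavy step, $x_1-(1-t)\ge t(1-e^{-1/2})>t/3$. The magnitude exceeds $\sqrt\omega\,t/6=1$, so coordinate 1 is dropped.
- Afterwards, the first entry is $\eta$, while the drawn entry has magnitude $2\eta(1-t)>\eta$. Coordinate 1 does not return.

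Hence $\mathbb E\|\tilde x^1-x^*\|^2\ge1/9=(\omega/324)\,t^2$. $\square$

### Proof of Corollary 4

We use the following result [19]. For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

Let $E=X^\top X/n-I$, so that $\nabla F(x)-(x-x^*)=E(x-x^*)$. For $n\ge3m$, a union bound with $t=\sqrt{8m}$ shows that with high probability

$$\|E_{\Omega,\Omega}\|\le C_0\sqrt{m/n}\quad\text{for every union }\Omega\text{ of three members of }\mathbb A. \tag{16}$$

So (2) holds with $\gamma=\varepsilon=0$ and $\delta=C_0\sqrt{m/n}\le\eta/(2\Gamma)$.

For $h=x-x'$, the left side of (3) is at most $\frac4n\sum_i\|a_i\|_*^2\langle a_i,h\rangle^2$. By (16), the rows with $\|a_i\|_*\le3\sqrt m$ contribute at most $72m\|h\|^2$.

For the other rows, use $\langle a_i,h\rangle^2\le2\|a_i\|_*^2\|h\|^2$. Gaussian concentration and a union bound give $\Pr(\|a_i\|_*>2\sqrt m+t)\le e^{-t^2/2}$. Hence $\mathbb E[\|a_i\|_*^4;\ \|a_i\|_*>3\sqrt m]\to0$. By Markov's inequality, with high probability these rows contribute at most $\|h\|^2$, for all $h$ at once.

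Thus (3) holds with $\sigma^2=73m$, and Theorem 2 applies with $\tau=1/2$. $\square$

### Proof of Proposition 5

The gradient $\nabla f_i(x)$ is a multiple of $a_i$. A GraphSto-IHT step can therefore create nonzero entries only in $\mathrm{Head}(a_i)$. A StoIHT step can create them only among the $s$ largest entries of $a_i$ outside the current support, and hence among its $2s$ largest entries. Take the union over $i$. $\square$

### Proof of Theorem 6

Write $X_A$ for the columns of $X$ indexed by $A$, and $X_l$ for column $l$.

**(a)** Take $\mathbb A$ to be the family of $s$-sets, so that $m=(1+o(1))s\log p$. As above, (3) holds with $\sigma^2=73m$. Split $x-x^*$ into its parts on and off $S^*$. By (16), condition (2) holds with $\gamma=C_0\sqrt{m/n}=o(1)$ and

$$\delta=\|E_{S^*,S^*}\|+\max_{|A|=s,\ A\cap S^*=\emptyset}\|X_A^\top X_{S^*}\|/n.$$

Let $t=(s\log p)^{1/4}$. With high probability the first term is $O((\sqrt s+t)/\sqrt n)$, and $\|X_{S^*}\|=(1+o(1))\sqrt n$.

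Condition on $X_{S^*}$, and let the columns of $P$ be an orthonormal basis of its range. Each $X_A^\top P$ is an $s\times s$ standard Gaussian matrix. There are at most $p^s$ of them, so with high probability all have norm at most $2\sqrt s+\sqrt{2s\log p}+t$. Therefore

$$\delta\le(1+o(1))\sqrt{2s\log p/n}\le(1+o(1))\,\eta/\sqrt\lambda.$$

Apply Theorem 2 with $\Gamma=1$ and $\tau=(1-\lambda^{-1/2})/2$.

**(b)** Scale so that $\|x^*\|=1$, and put $\nu=\sqrt{2\log p/n}$. The following hold with high probability.

- $\|y\|^2=(1+o(1))n$.
- $\|E_{\Omega,\Omega}\|\le\delta'=o(1)$ whenever $|\Omega|\le2s'$, by (16) applied to $s'$-sets.
- For $l\notin S^*$, all values $|X_l^\top y|/n$ are at most $(1+o(1))\nu$, and at least $2s'$ of them are at least $(1-o(1))\nu$.

The last statement holds because the variables $X_l^\top y/\|y\|$, $l\notin S^*$, are independent standard normals and $\log s'=o(\log p)$.

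Let $\hat x$ minimize $F$ over the $s'$-sparse vectors that vanish on $S^*$. Let $\hat S$ be its support, and let $d=\nabla F(\hat x)$. Then $d_{\hat S}=0$, and the normal equations give $\|\hat x\|\le2\sqrt{s'}\nu$.

Choose a set $A$ of $s'$ of the highly correlated indices outside $\hat S$. Then

$$\|d_A\|\ge(1-o(1))\sqrt{s'}\nu-\delta'\|\hat x\|=(1-o(1))\sqrt{s'}\nu.$$

So $\max_{l\notin S^*}|d_l|\ge(1-o(1))\nu$. In particular $|\hat S|=s'$, since otherwise adding a coordinate would lower $F$.

For $q\in\hat S$ and $l\notin\hat S\cup S^*$, optimality of $\hat x$ gives

$$0\le F(\hat x-\hat x_qe_q-d_le_l)-F(\hat x)\le-d_l^2+\tfrac{1+\delta'}2(\hat x_q^2+d_l^2).$$

Consequently,

$$\min_{q\in\hat S}|\hat x_q|\ge(1-o(1))\max_{l\notin S^*}|d_l|\ge(1-o(1))\nu. \tag{17}$$

It remains to bound $d$ on $S^*$. Condition on $y$ and on the columns outside $S^*$. This fixes the residual $y-X\hat x$, whose norm is at most $\|y\|$. For $l\in S^*$, the conditional law of $X_l$ is $N(x_l^*y,(1-1/s)I)$. With conditional probability at least $1-2s/p$, every $l\in S^*$ therefore satisfies

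$$\eta|d_l|\le(1+o(1))\,\eta\,(s^{-1/2}+\nu)\le(\sqrt\lambda+o(1))\,\nu,$$

where we used $\eta^2/s\le\lambda\nu^2$ and $\eta\to0$.

Together with (17), this gives $\min_{q\in\hat S}|\hat x_q|>\eta\|d\|_\infty$, so $\mathcal H_{s'}(\hat x-\eta d)=\hat x$. When the iterate and the snapshot both equal $\hat x$, we have $v=d$ for every sampled index. The algorithm therefore never leaves $\hat x$. $\square$
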